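\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PPP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\UE}{\overline{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\dd}{\mathrm{d}}

\title{Game-theoretic and measure-theoretic probability\\ in continuous time:\\ two limits suffice, one does not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In game-theoretic probability a law of probability is a way for Sceptic to become rich whenever the law is violated.
For continuous price paths, Sceptic's strategies are limits of simple trading strategies, and a basic question is whether they capture all laws obeyed by continuous martingales.
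This paper shows that the answer depends on the number of passages to the limit.
With two, the game-theoretic upper expectation of every nonnegative Borel functional equals the supremum of its expectations under martingale measures, and further limits change nothing.
With one, as in the outer measures of Vovk and of Perkowski and Pr\"omel, there is a Borel event of upper probability one that is null under every martingale measure.
Both proofs start from defensive forecasting.
\end{abstract}

\section{Introduction}

Defensive forecasting goes back to Levin \cite{levin} and to Foster and Vohra \cite{fv}.
Vovk \cite{v07} unified its deterministic and randomized forms on compact outcome spaces; for a recent development see \cite{fp}.
Like the rest of game-theoretic probability, it can use a law of probability only after the law has been written as a strategy for Sceptic.
In discrete time this is little restriction, by Ville's theorem \cite{ville} and its prequential version \cite{v09}.

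In continuous time the corresponding statement is the pathwise superhedging duality: the cheapest hedge of a functional on \emph{all} paths should cost the supremum of its expectations under martingale measures.
Three notions of a hedge are in use.
Vovk \cite{v12} allowed countable sums of nonnegative simple capital processes.
Perkowski and Pr\"omel \cite{pp} allowed the lower limit of one sequence of them.
The broadest definition \cite{v16,sv} allows lower limits to be iterated transfinitely.

Under the first two definitions the duality is known for functionals with special structure.
Vovk \cite{v12} and Beiglb\"ock \emph{et al.}\ \cite{bchpp} assumed invariance under time changes.
Bartl \emph{et al.}\ \cite{bkpt,bkn} treated lower limits of continuous functionals on $\sigma$-compact sets of paths.
Under the third definition, Vovk \cite{v16} proved it for lower semicontinuous functionals, and left the narrower definitions open.
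The closest result for Borel functionals is due to Cheridito \emph{et al.}\ \cite{ckps}, who reached them in martingale optimal transport by applying Choquet's theorem to a class of hedges closed under lower limits.
The duality of Neufeld and Nutz \cite{nn} also covers Borel functionals, but it uses stochastic integrals and hedges only almost surely under each measure.
To our knowledge, the question for general Borel events has remained open under the first two definitions, and no bound was known on the number of limits that the third one needs.

This paper proves two results.
Theorem \ref{thm:two} says that the duality holds for all nonnegative Borel functionals when two lower limits are allowed.
Theorem \ref{thm:one} says that with one lower limit, and hence with countable sums, it fails by the largest possible margin.

The proof of Theorem \ref{thm:two} applies randomized defensive forecasting to a compact set of paths and then removes compactness.
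The use of compact sets closed under stopping comes from \cite{bkpt}, and the use of capacitability from \cite{v09,ckps}.
The new part is Proposition \ref{prop:closure}, which collapses iterated limits.
In the proof of Theorem \ref{thm:one} it is Reality who plays defensively, choosing the volatility in response to Sceptic's trades.
Sections \ref{sec:tracking} and \ref{sec:one} can be read independently of each other.

\section{Testing with two limits}\label{sec:two}

Let $\Omega$ be the set of continuous $\omega:[0,1]\to\R^d$ with $\omega_0=0$, equipped with the uniform metric, and let $\F_t:=\sigma(\omega_s: s\le t)$.
A \emph{simple strategy} consists of stopping times $0=\tau_0\le\tau_1\le\cdots\le1$, only finitely many of which are less than $1$ on each path, and bounded $\F_{\tau_i}$-measurable positions $h_i\in\R^d$.
Its \emph{gain} is
\[
  G_t:=\sum_i h_i\cdot(\omega_{\tau_{i+1}\wedge t}-\omega_{\tau_i\wedge t}).
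\]
Linear combinations of gains are gains, and so is the result of switching between finitely many gains at finitely many stopping times.
A \emph{capital process} is a process $\K=c+G$, with $c$ a constant, that is nonnegative at all times on all paths.

The following game has as parameters a functional $F:\Omega\to[0,\infty]$ and a number $c\ge0$.

\bigskip
\noindent\textsc{Trading game}

\smallskip
\noindent\textbf{Players:} Sceptic, Reality

\smallskip
\noindent\textbf{Protocol:}

Sceptic announces capital processes $\K^{m,n}$, $m,n\in\N$, with $\K^{m,n}_0=c$.

Reality announces $\omega\in\Omega$.

\smallskip
\noindent\textbf{Winner:}
Sceptic wins if $\liminf_m\liminf_n\K^{m,n}_1(\omega)\ge F(\omega)$.

\bigskip
\noindent
Let $\UE_2(F)$ be the infimum of the $c$ for which Sceptic can be sure to win.
Let $\UE_1(F)$ be the same infimum when $\K^{m,n}$ may not depend on $m$; for indicators this is the outer measure of \cite{pp}.

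The functional $\UE_2$ is countably subadditive: given a sequence of arrays, add up the first $m$ of them in row $m$.
Call $N\subseteq\Omega$ \emph{negligible} if $\UE_2(\mathbf1_N)=0$, and say that a property holds \emph{typically} if it holds outside a negligible set.
Countable unions of negligible sets are negligible, and $\UE_2(\infty\cdot\mathbf1_N)=0$ for negligible $N$.

Let $\M$ be the set of probability measures on $\Omega$ under which $\omega$ is a local martingale.
A functional $F$ is \emph{upper semianalytic} if all sets $\{F>y\}$ are analytic; all Borel functionals are.

\begin{theorem}\label{thm:two}
  For every upper semianalytic $F:\Omega\to[0,\infty]$,
  \[
    \UE_2(F)=\sup_{Q\in\M}\E_QF.
  \]
  If $F$ is bounded and $c$ exceeds this value, there is a single sequence of capital processes with $\K^n_0=c$ such that typically $\liminf_n\K^n_1\ge F$.
\end{theorem}

The proof uses a class of processes that Sceptic can follow with one sequence of strategies.
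Let $D_n:=\{0,2^{-n},\ldots,1\}$ and $D:=\bigcup_nD_n$.
From now on a \emph{process} is a family $X=(X_t)_{t\in D}$ of $\F_t$-measurable functions $X_t:\Omega\to[0,1]$.
The \emph{shortfall} of a gain $G$ by time $u\in D$ is
\[
  \Delta_u(G,X):=\sup\bigl\{(X_t-X_s)-(G_t-G_s): s,t\in D,\ s\le t\le u\bigr\}.
\]
It is $\F_u$-measurable, so Sceptic can observe it.
We say that $X$ is \emph{tracked} if there are gains $G^n$ such that typically $\Delta_1(G^n,X)\to0$.
A capital process bounded by $1$ is tracked by its own gain.

\begin{proposition}\label{prop:closure}
  If $X^1,X^2,\ldots$ are tracked, so is $\liminf_kX^k$.
\end{proposition}

This is proved in the next section.
We will also use the one-round form of randomized defensive forecasting, which is established in the proof of Theorem 2 of \cite{v07}.
Write $\PPP(Z)$ for the set of probability measures on $Z$.

\begin{lemma}[\cite{v07}]\label{lem:df}
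  Let $Z$ be a metric compact.
  Let $S:Z\times\PPP(Z)\to\R$ be continuous in its first argument, with $\int S(\omega,p)\,p(\dd\omega)\le0$ for all $p$.
  For each $\delta>0$, some finite convex combination of the functions $S(\cdot,p)$ is at most $\delta$ everywhere on $Z$.
\end{lemma}

(Otherwise the Hahn--Banach and Riesz theorems would give $p_0\in\PPP(Z)$ with $\int S(\omega,p)\,p_0(\dd\omega)\ge\delta$ for all $p$, including $p=p_0$.)

\begin{proof}[Proof of Theorem \ref{thm:two}]
  Put $c_0:=\sup_{Q\in\M}\E_QF$.
  Capital processes are supermartingales under each $Q\in\M$, so two applications of Fatou's lemma give $\UE_2(F)\ge c_0$.
  For the rest, suppose first that $F\le1$, and let
  \[
    H:=\{(\omega,y)\in\Omega\times[0,1]: y<F(\omega)\}.
  \]
  This set is analytic, and we may assume that it is nonempty.
  For $B\subseteq\Omega\times[0,1]$ put
  \[
    \gamma(B):=\inf\{X_0: X\text{ is tracked and }X_1(\omega)\ge y\text{ for all }(\omega,y)\in B\}.
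  \]
  By Proposition \ref{prop:closure}, $B_j\uparrow B$ implies $\gamma(B_j)\uparrow\gamma(B)$.

  Let $\delta>0$.
  We claim that every nonempty compact $C\subseteq H$ has an open neighbourhood $U$ with $\gamma(U)\le c_0+3\delta$.
  Let $Z$ be the compact set of all stopped paths $\omega_{\cdot\wedge t}$, where $t\in[0,1]$ and $\omega$ belongs to the projection of $C$.
  On $Z$ the function $f(\omega):=\max(\{0\}\cup\{y:(\omega,y)\in C\})$ is upper semicontinuous, and $f\le F$.
  Consider gains with finitely many deterministic trading times and bounded continuous positions.
  For each $p\in\PPP(Z)$ choose such a gain $G^p$, and a continuous $f^p\ge f$, so that
  \[
    \int(f^p-G^p_1)\,\dd p\le c_0+\delta.
  \]
  If $p$ is a martingale measure, take $G^p=0$ and approximate $f$ from above.
  If it is not, some such gain has nonzero mean; take a suitable multiple of it and $f^p=1$.

  Lemma \ref{lem:df}, applied to $S(\cdot,p):=f^p-G^p_1-c_0-\delta$, gives a gain $G$ of the same kind with $c_0+2\delta+G_1\ge f\ge0$ on $Z$.
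  Since $G_t(\omega)=G_1(\omega_{\cdot\wedge t})$, we have $c_0+2\delta+G_t\ge0$ on $Z$ for all $t$.
  So $C$ is contained in the open set
  \[
    U:=\Bigl\{(\omega,y):c_0+3\delta+\min_tG_t(\omega)>0,\ \ c_0+3\delta+G_1(\omega)>y\Bigr\}.
  \]
  Stopping $c_0+3\delta+G$ when it reaches $0$ or $1$ proves the claim (which is trivial if $c_0+3\delta\ge1$).

  Now comes Choquet's argument.
  Write $H=\phi(\N^\N)$ with $\phi$ continuous, and suppose $\gamma(H)>c_0+3\delta$.
  By continuity from below we can choose $n_1,n_2,\ldots$ so that $\gamma(H_j)>c_0+3\delta$ for all $j$, where $H_j:=\phi\{x:x_i\le n_i\text{ for }i\le j\}$.
  Each open neighbourhood of the compact set $\phi\{x:x_i\le n_i\text{ for all }i\}$ contains some $H_j$, as is seen by passing to a convergent subsequence.
  This contradicts the claim.
  Hence $\gamma(H)\le c_0$.

  Given $c>c_0$, take a process $X$ with $X_0<c$ and $X_1\ge F$, tracked by gains $G^n$.
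  Let $\K^n$ be $c+G^n$ stopped at $0$.
  Whenever $\Delta_1(G^n,X)<c-X_0$, no stopping occurs and $\K^n_1\ge X_1$.
  After scaling, this proves the second statement for all bounded $F$.

  Finally, let $F$ be general and $c>c_0$.
  Take as row $m$ of Sceptic's array the sequence just obtained for $F\wedge m$.
  This array wins outside a negligible set, and so $\UE_2(F)\le c$.
\end{proof}

The first corollary is Ville's theorem for continuous paths.

\begin{corollary}\label{cor:ville}
  An analytic set is negligible if and only if it is null under every $Q\in\M$.
\end{corollary}

Let $\mathcal C$ be the smallest class of functions $[0,1]\times\Omega\to[0,\infty]$ that contains the capital processes and is closed under lower limits of sequences.
The broad definition of upper expectation is $\UE_*(F):=\inf\{X_0:X\in\mathcal C,\ X_1\ge F\}$.

\begin{corollary}
  For every $F:\Omega\to[0,\infty]$, measurable or not, $\UE_*(F)=\UE_2(F)$.
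\end{corollary}

\begin{proof}
  Clearly $\UE_*\le\UE_2$.
  By Fatou's lemma and the minimality of $\mathcal C$, every $X\in\mathcal C$ has a Borel $X_1$ with $\E_QX_1\le X_0$ for all $Q\in\M$.
  If $X_1\ge F$, Theorem \ref{thm:two} gives $\UE_2(F)\le\UE_2(X_1)\le X_0$.
\end{proof}

\section{Tracking a limit}\label{sec:tracking}

Suppose that $X^k\to X$ and that $X^k$ is tracked by $G^{k,1},G^{k,2},\ldots$.
A diagonal sequence need not track $X$, since the speed of convergence depends on the path.
Instead, Sceptic will start with a large $k$ and retreat to a smaller one whenever he sees that he has lost track.
The next lemma controls the total cost of retreating: the more he has just lost, the further he goes back.

\begin{lemma}\label{lem:switch}
  Let $X$ be a process, $G^1,\ldots,G^m$ gains, and $\sigma_1,\ldots,\sigma_m$ stopping times with values in $D_n$.
  There is a gain $G$ with the following property for all $\omega$ and $u\in D$.
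  Put $e_j:=\Delta_{\sigma_j\wedge u}(G^j,X)$.
  If $1\le p\le q\le m$, $\sigma_j\ge u$ for $p\le j\le q$, and $e_j\le2^{-p}$ for $j>q$, then
  \[
    \Delta_u(G,X)\le2^{1-p}+\max_{j\ge p}e_j.
  \]
\end{lemma}

\begin{proof}
  Sceptic starts at level $m$, and at level $j$ he copies $G^j$.
  As soon as the time is at least $\sigma_j$, possibly on arrival at that level, he moves to the largest level $j'<j$ with $\Delta_{\sigma_j}(G^j,X)\le2^{-j'}$.
  If there is none, he stops trading.

  Under the stated conditions, only levels above $q$ are left before time $u$, and the level never falls below $p$ before then.
  A stay that ends with a move to $j'$ contributes at most $2^{-j'}$ to the shortfall.
  These $j'$ are distinct and at least $p$.
  The last stay, at some level $j\ge p$, contributes at most $e_j$.
\end{proof}

For a process $X$ put
\[
  w_X(h):=\sup\{X_t-X_s:s,t\in D,\ 0\le t-s\le h\}.
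\]
Gains are continuous, so for tracked $X$ we typically have $w_X(h)\to0$ as $h\to0$.
On such a path $X$ has one-sided limits $X_{z-}\ge X_{z+}$ along $D$ at every $z\in(0,1)$, and one-sided limits at the endpoints.
It may jump downwards, so we cannot expect $X^k\to X$ to be uniform.
Our substitute for uniform convergence is
\begin{equation}\label{eq:R}
  r(h):=\sup_{\substack{a,b\in D\\0<b-a\le h}}\ \limsup_k\ \sup_{t\in[a,b]\cap D}
  \max\bigl(X^k_t-X_a,\ X_b-X^k_t\bigr)\to0\quad(h\to0).
\end{equation}
Notice that $w_X\le r$.

\begin{lemma}\label{lem:limit}
  If tracked processes $X^k$ converge pointwise to $X$ and (\ref{eq:R}) holds typically, then $X$ is tracked.
\end{lemma}

\begin{proof}
  Let $G^{k,n}$, $n=1,2,\ldots$, track $X^k$.
  For $k\le n$ let $\sigma^{k,n}$ be the first $t\in D_n$ with $\Delta_t(G^{k,n},X^k)>1/k$, or $1$ if there is none.
  The strategies below are defined on all paths.
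  We analyse them on a fixed path on which (\ref{eq:R}) holds and all $X^k$ are tracked.
  On this path, for each $k$, $\sigma^{k,n}=1$ for all large $n$.

  \emph{Step 1: avoiding fast losses.}
  For $\eta>0$ define a gain $G^{k,n,\eta}$ by alternating runs and pauses, beginning with a run at time $0$.
  During a run Sceptic copies $G^{k,n}$.
  The run ends when $G^{k,n}$ is $\eta$ below its maximum over the run.
  During a pause he does not trade.
  The $i$th pause ends at the first point of $D_n$ by which $X$ has risen by more than $\eta2^{-i}$ between two dyadic times of that pause.
  Two facts follow at once.
  \begin{itemize}
  \item[(a)] He loses at most $\eta$ over any interval that meets only one run, and over any interval inside a cell of $D_n$.
  \item[(b)] Within the $i$th pause, $X$ rises by at most $\eta2^{-i}+w_X(2^{-n})$.
  \end{itemize}
  We will show that
  \begin{equation}\label{eq:tame}
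    \limsup_k\,\sup_{n\ge k}\,\Delta_{\sigma^{k,n}}(G^{k,n,\eta},X)\le4\eta.
  \end{equation}
  Put $u:=\sigma^{k,n}-2^{-n}$, so that $\Delta_u(G^{k,n},X^k)\le1/k$.
  Write $o(1)$ for terms that vanish as $k\to\infty$, uniformly in $n\ge k$.
  For fixed $h=2^{-l}$ and every cell $[a,b]$ of $D_l$,
  \begin{equation}\label{eq:cell}
    X_b-r(h)-o(1)\le X^k_t\le X_a+r(h)+o(1),\qquad t\in[a,b]\cap D.
  \end{equation}

  First we bound the number of runs.
  Since $X$ has one-sided limits, there are finitely many real points, say $J$ of them including $0$ and $1$, such that $X$ oscillates by at most $\eta/4$ on each open interval between consecutive points.
  Choose $\lambda>0$ with $w_X(2\lambda)\le\eta2^{-J}$.
  Each of the first $J$ pauses, if completed, is longer than $2\lambda$.
  By (\ref{eq:cell}) with small $h$, for large $k$ the oscillation of $X^k$ is below $\eta/2$ on every interval that stays at least $\lambda$ away from the $J$ points.
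  But $X^k$ oscillates by at least $\eta-1/k$ on each run completed by time $u$.
  So each such run comes within $\lambda$ of one of the points, and no two of the first $J+1$ runs can do this for the same point.
  Thus, for large $k$, at most $J$ runs are completed by time $u$.

  Now take $h=2^{-l}\le\lambda$ and $s\le t\le u$ in $D_l$.
  Enlarge each nondegenerate intersection of a run with $[s,t]$ to the smallest interval $[a,b]$ with endpoints in $D_l$.
  By (\ref{eq:cell}) and the continuity of gains, Sceptic's gain on that part of the run is at least $X_b-X_a-2r(h)-o(1)$.
  There are at most $J+1$ enlarged intervals, and they are disjoint.
  The remaining parts of $[s,t]$ lie in distinct pauses.
  By (b), the increment of $X$ over $[s,t]$ exceeds Sceptic's gain by at most $\eta+2(J+1)r(h)+o(1)$.

  An interval shorter than $h$ in $[0,u]$ meets at most one run.
  So by (a), passing to arbitrary dyadic $s\le t\le u$ adds at most $2\eta+2r(h)$.
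  The cell $[u,\sigma^{k,n}]$ adds at most $\eta+o(1)$.
  Letting $k\to\infty$ and then $h\to0$ gives (\ref{eq:tame}).

  \emph{Step 2: removing $\eta$.}
  For $k\le n$ apply Lemma \ref{lem:switch} to the gains $G^j:=G^{k,n,2^{-j-3}}$, $j=1,\ldots,k$.
  Take as $\sigma_j$ the first $t\in D_n$ with $\Delta_t(G^j,X)>2^{-j}$, or $1$ if there is none.
  Call the resulting gain $\tilde G^{k,n}$, and use the lemma with $u=\sigma^{k,n}$.
  By (a), $e_j\le2^{1-j}+w_X(2^{-k})$.
  Fix $p$ and put $q:=p+2$.
  For large $k$ and all $n\ge k$ we have $e_j\le2^{-p}$ for $j>q$, and (\ref{eq:tame}) gives $\sigma_j\ge u$ for $j\le q$.
  The shortfall is therefore at most $2^{2-p}+w_X(2^{-k})$.
  As $p$ is arbitrary,
  \[
    \epsilon_k:=\sup_{n\ge k}\Delta_{\sigma^{k,n}}(\tilde G^{k,n},X)\to0.
  \]

  \emph{Step 3: removing $k$.}
  For each $n$ apply Lemma \ref{lem:switch} to the gains $\tilde G^{k,n}$ and times $\sigma^{k,n}$, $k=1,\ldots,n$, and call the result $\hat G^n$.
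  Given $p$, choose $q\ge p$ with $\epsilon_k\le2^{-p}$ for all $k>q$.
  For large $n$ we have $\sigma^{k,n}=1$ for all $k\le q$.
  Hence
  \[
    \limsup_n\Delta_1(\hat G^n,X)\le2^{1-p}+\sup_{k\ge p}\epsilon_k,
  \]
  and it remains to let $p\to\infty$.
\end{proof}

The next lemma is a pathwise relative of Meyer's theorem on monotone limits of supermartingales.
Its proof elaborates Doob's upcrossing strategy.

\begin{lemma}\label{lem:regular}
  If a sequence of tracked processes $X^k$ is monotone in $k$, with limit $X$, then (\ref{eq:R}) holds typically.
\end{lemma}

\begin{proof}
  Fix rational levels $\alpha<\beta$.
  A \emph{round} consists in buying some $X^k$, $k\le m$, at a time in $D_n$ when $X^k<\alpha$, and selling it at the first later time in $D_n$ when $X^k>\beta$.
  A \emph{rule} specifies non-overlapping rounds in an adapted way, for each $m$ and $n$.
  Given rules numbered $j=0,1,\ldots$, let $N_j^{m,n}$ be the number of rounds completed by rule $j$, truncated at $m$.
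  Then typically
  \begin{equation}\label{eq:rounds}
    \liminf_m\,\liminf_n\,\sum_{j\le m}2^{-j}N_j^{m,n}<\infty.
  \end{equation}
  Indeed, let Sceptic start with capital $2$, carry out the first $m$ rounds of rule $j$ using the tracking gain $G^{k,n}$ in place of $X^k$, and stop if he reaches $0$.
  Typically $m\max_{k\le m}\Delta_1(G^{k,n},X^k)<1/2$ for large $n$.
  He then never reaches $0$, and ends with at least $(\beta-\alpha)N_j^{m,n}$.
  Mixing over $j\le m$ with weights $2^{-j}$ proves (\ref{eq:rounds}).
  We fix a path on which all $w_{X^k}(h)\to0$ and on which (\ref{eq:rounds}) holds for the countably many choices of levels and rules used below.

  The \emph{basic rule} buys $X^m$ whenever it can.
  Call an interval \emph{rising} for $(\alpha,\beta)$ if, for every large $k$, it contains dyadic $s<t$ with $X^k_s<\alpha$ and $X^k_t>\beta$.
  By (\ref{eq:rounds}) for the basic rule, there is no infinite disjoint family of rising intervals.
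  Consequently:
  \begin{itemize}
  \item[($*$)] if closed intervals, all rising for the same levels, converge to a point $z$, then all but finitely many of them contain $z$.
  \end{itemize}
  Suppose that (\ref{eq:R}) fails.

  \emph{Decreasing sequences.}
  There are rational $\alpha<\beta$ and dyadic intervals $[a_i,b_i]$ converging to a point $z$ such that $X_{a_i}<\alpha$ and $\sup_{[a_i,b_i]}X^k>\beta$ for all $k$.
  (If it is $X_b-X^k_t$ that is large in (\ref{eq:R}), then so is $X_b-X_t$, and we use the interval $[t,b]$.)
  By ($*$) we may assume that $z\in[a_i,b_i]$.
  Since $w_{X^k}(h)\to0$ for each $k$, we have $a_i<z$ for large $i$, and $X^k_{z-}\ge\beta$ for all $k$.

  Take rational $\alpha<\alpha'<\beta'<\beta$.
  There is a dyadic $q<z$ such that, for every dyadic $v\in[q,z)$, some $X^k$ is below $\alpha'$ throughout $[q,v]$.
  Otherwise there would be intervals $[a_i,v_i]$ with $v_i<z$, rising for $\alpha$ and a level in $(\alpha,\alpha')$, contrary to ($*$).

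  Consider the rule with levels $(\alpha',\beta')$ that, from time $q$ on, starts a round whenever it can and uses the least possible index.
  We claim that for each $M$ there is a dyadic $v\in[q,z)$ by which it completes $M$ rounds, for all large $m$ and $n$.
  For $M=0$ take $v=q$.
  Given $v$ for $M$, choose $k$ with $X^k<\alpha'$ on $[q,v]$, and a dyadic $v'\in(v,z)$ with $X^k_{v'}>\beta'$.
  Round $M+1$ starts by time $v$ with an index at most $k$, so it is completed by time $v'$.
  The claim follows, and it contradicts (\ref{eq:rounds}).

  \emph{Increasing sequences.}
  Symmetrically, there are rational $\alpha<\beta$ and dyadic intervals $[a_i,b_i]\ni z$ shrinking to $z$ such that $X_{b_i}>\beta$ and $\inf_{[a_i,b_i]}X^k<\alpha$ for all $k$.
  We may assume that $b_i>z$, and $X^k_{z+}\le\alpha$ for all $k$.
  Use levels $(\alpha',\beta)$ with $\alpha'\in(\alpha,\beta)$ rational.
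  Rule $0$ is the basic rule.
  Rule $j\ge1$ agrees with it for the first $j$ rounds.
  On completing its $j$th or any later round, it immediately buys the $X^k$ with the largest $k\le m$ such that $X^k<\alpha'$, and stops if there is none.

  Say that a round is of \emph{type} $(k,v)$ if its index is at least $k$, it starts no later than $v$, and it is not completed by time $z$.
  We claim that for each $M\ge1$ there are $k$ and $v>z$ with the following property for all large $n$.
  If the $j$th or a later round of rule $j\ge1$ is of type $(k,v)$, then the rule completes at least $M$ rounds, counting from that one.
  For $M=1$ take $k$ with $X^k_{b_1}>\beta$ and $v\in(z,b_1)$.
  Given $(k,v)$ for $M$, choose $b_i\le v$ with $X^k<\alpha'$ on $(z,b_i]$.
  Then choose $k'\ge k$ with $X^{k'}_{b_i}>\beta$, and $v'\in(z,b_i)$.
  A round of type $(k',v')$ is completed in $(z,b_i]$ and is followed at once by a round of type $(k,v)$.
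  This proves the claim.

  Fix $J$ and $M$, and take $(k,v)$ for $M$.
  Let $m\ge\max(k,J,M)$.
  For large $n$ there is a point of $D_n$ in $(z,v]$ at which $X^m<\alpha'$.
  At that time the basic rule is in a round of type $(k,v)$, say its $j$th.
  If $j>J$, then $N_0^{m,n}\ge J$; otherwise $N_j^{m,n}\ge M$.
  So the left-hand side of (\ref{eq:rounds}) is at least $\min(J,2^{-J}M)$ for all $J$ and $M$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:closure}]
  By Lemmas \ref{lem:limit} and \ref{lem:regular}, monotone limits of tracked processes are tracked.
  It remains to show that $X:=Y\wedge Y'$ is tracked when $Y$ and $Y'$ are.
  On each cell $[a,b)$ of $D_k$ let $X^k$ follow whichever of $Y,Y'$ is smaller at $a$, and put $X^k_1:=X_1$.
  The process $X^k$ is tracked: in each of the $2^k$ cells copy the corresponding tracking gain.
  (Changing to the smaller process at the end of a cell does not increase the shortfall.)
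  Clearly $X^k\to X$ pointwise.
  Let $w:=\max(w_Y,w_{Y'})$.
  If $a,b\in D_k$ and $b-a\le h$, then $X_b-w(h)\le X^k_t\le X_a+2w(h)$ on $[a,b]$.
  So (\ref{eq:R}) holds typically, and Lemma \ref{lem:limit} applies.
\end{proof}

\section{Testing with one limit}\label{sec:one}

It is enough to consider $d=1$, since Reality can keep the other coordinates at $0$.
For $i\ge1$ call $[2^{-i},2^{1-i}]$ \emph{slot} $i$, so that slots with larger numbers come earlier.
Put $t_{i,l}:=2^{1-i}-2^{-i-l}$ for $l\ge0$, and call $[t_{i,l-1},t_{i,l})$ \emph{step} $l$ of the slot.
The \emph{score} of slot $i$ is
\[
  \sum_{l\ge1}2^{i+l}\bigl(\omega_{t\wedge t_{i,l}}-\omega_{t\wedge t_{i,l-1}}\bigr),\qquad t<2^{1-i},
\]
stopped when it reaches $\pm1$.
Let $\xi_i$ be the lower limit of the score along $t_{i,l}$ as $l\to\infty$, and define the Borel event
\[
  A:=\Bigl\{\omega:\prod_{i\le n}(1+\xi_i/2)\to\infty\text{ as }n\to\infty\Bigr\}.
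\]

\begin{theorem}\label{thm:one}
  We have $Q(A)=0$ for every $Q\in\M$, but $\UE_1(\mathbf1_A)=1$.
\end{theorem}

Informally, each slot offers a fair bet that no simple strategy can be sure of following to the end.
So Reality can make such a bet win without paying a given strategy anything noticeable.
She waits until that strategy has lost all that it is prepared to risk, and then makes up for the lost bets with free wins.
The difficulty is that she must do this to infinitely many strategies, at earlier and earlier times, while each of them sees the whole past.
We deal with it by a category argument.

Let $V^1,V^2,\ldots$ be independent Brownian motions, each stopped on leaving $(-1,1)$ and conditioned to leave it at $1$.
Put $V^{>i}:=(V^{i+1},V^{i+2},\ldots)$.
Slot $i$ will be driven by $W=V^i$ or $W=-V^i$.
A \emph{clock} for slot $i$ is a sequence of Borel functions $\delta_l\in(0,1]$, $l\ge1$.
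The arguments of $\delta_l$ are $V^{>i}$ and the path $W$ stopped at $T_{l-1}$, where $T_l:=\delta_1+\cdots+\delta_l$.
During step $l$ the price moves as $2^{-i-l}W_\rho$, with $\rho$ running through $[T_{l-1},T_l]$ at constant speed.
Whatever the clock, the price extends continuously to the end of the slot, and its oscillation in the slot is at most $2^{1-i}$.

Fix a countable algebra generating the Borel sets of the space of arguments.
A clock is \emph{elementary} if each $\delta_l$ takes finitely many rational values, on sets from this algebra, and $\delta_l\equiv1$ for large $l$.
A \emph{letter} consists of a slot, an elementary clock for it, and the sign in $W=\pm V^i$.
There are countably many letters.
For a letter $a$, let $\bar a$ be the same letter with the opposite sign.

For a sequence of letters $x=x_1x_2\ldots$, let $S_p(x)$ be the number of plus signs among $x_1,\ldots,x_p$ less three times the number of minus signs.
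Call $x$ a \emph{code} if its slot numbers increase strictly and $S_p(x)\to\infty$.
Thus $x_1$ is last in time.
A code defines a random path $\omega(x)\in\Omega$, constant in the unused slots.
Almost surely $\xi_i=\pm1$ in a used slot, according to the sign of its letter, and $\xi_i=0$ in the others.

\begin{lemma}\label{lem:free}
  Let $\K$ be a capital process bounded by $1$, and put $f(x):=\E\K_1(\omega(x))$.
  Let $y$ be a code whose slot numbers all exceed $i$.
  \begin{itemize}
  \item[(i)] For every letter $a$ with slot $i$, $f(ay)+f(\bar ay)=2f(y)$.
  \item[(ii)] For every $\eta>0$ there is a letter $a$ with slot $i$ and sign plus such that $f(ay)\le f(y)+\eta$.
  \end{itemize}
\end{lemma}

\begin{proof}
  Choose the sign by an independent fair coin.
  Then $W$ is a Brownian motion, independent of $V^{>i}$ and stopped at its exit time $\zeta$ from $(-1,1)$.
  During the slot the price is a martingale, and $\K$ is a bounded martingale.
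  The mean of $\K$ at the start of the slot is $f(y)$.
  This gives (i).

  For (ii) we let the clock react to Sceptic, in the spirit of Oakes's diagonal argument \cite{oakes}.
  Call a step \emph{busy} if it contains one of the stopping times of his strategy.
  Let $N_l$ be the number of busy steps among the first $l$; it is determined by the path up to $t_{i,l}$.
  For a large constant $k$ use the clock $\delta_l:=2^{-k-N_{l-1}}$.
  It produces a continuous path, on which Sceptic trades only finitely often.
  Hence $N_l$ is bounded and $T_l\to\infty$.

  With the random sign, Sceptic's gain in the slot is $\int_0^\zeta\theta_\rho\,\dd W_\rho$, where $\theta$ in step $l$ is $2^{-i-l}$ times his position.
  Since $0\le\K\le1$, we have $\E\int_0^\zeta\theta_\rho^2\,\dd\rho\le1$.
  Conditioning on the plus sign introduces the density $1+W_\zeta$, so his conditional mean gain is $\E\int_0^\zeta\theta_\rho\,\dd\rho$.

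  Mark all busy steps, and the first step of each maximal block of steps that are not busy.
  The set $L$ of clock times in marked steps has length at most $2^{2-k}$.
  Within a block, the position and $\delta_l$ are constant, so $\theta$ halves at each step.
  By the Cauchy--Schwarz inequality,
  \[
    \E\int_0^\zeta|\theta_\rho|\,\dd\rho\le2\,\E\int_{L\cap[0,\zeta]}|\theta_\rho|\,\dd\rho\le2^{2-k/2},
  \]
  which is below $\eta/3$ for large $k$.

  It remains to make the clock elementary.
  All probabilities are now conditional on the plus sign.
  Choose $l_0$ so that $T_{l_0}\ge\zeta$ with probability at least $1-\eta/3$.
  Each $\delta_l$ takes finitely many rational values.
  For $l\le l_0$, replace it by a function of the elementary kind that agrees with it with probability at least $1-\eta/(3l_0)$.
  For $l>l_0$ put $\delta_l:=1$.
  The path changes with probability at most $2\eta/3$, and (ii) follows.
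\end{proof}

We give the set of codes a variant of Hechler's dominating topology.
For a finite word $\sigma$, a function $s:\N\to\N$ and an integer $b$, the basic open set $U(\sigma,s,b)$ consists of the codes $x$ that begin with $\sigma$ and satisfy
\[
  \operatorname{slot}(x_p)\ge s(p)\quad\text{and}\quad S_p(x)\ge b\qquad\text{for all }p>|\sigma|.
\]
We need three properties of this topology.

First, Baire's theorem holds.
Inside a nonempty open set, given dense open sets $O_1,O_2,\ldots$, we can choose decreasing nonempty sets $U(\sigma_l,s_l,b_l)\subseteq O_l$ with $|\sigma_l|\to\infty$ and $b_l\to\infty$.
The union of the words $\sigma_l$ is a code lying in all of them.

Second, the topology refines the product topology.
The functions $f$ of Lemma \ref{lem:free} are Borel for the product topology, so their level sets have the Baire property (see \cite{kechris}, Section 8).

Third, prefixing a fixed word is a homeomorphism between two open sets.
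There are countably many words, so deleting and prefixing finitely many letters, in all possible ways, turns a meagre set into a meagre set.

\begin{proof}[Proof of Theorem \ref{thm:one}]
  Under $Q\in\M$ each score is a bounded martingale, so $\E_Q(\xi_i\mid\F_{2^{-i}})=0$.
  The variables $\xi_{i'}$ with $i'>i$ are $\F_{2^{-i}}$-measurable.
  Hence each product in the definition of $A$ has mean $1$, and $Q(A)=0$ by Fatou's lemma.

  Suppose that capital processes $\K^n$ with initial capital $c<1$ satisfy $\liminf_n\K^n_1\ge\mathbf1_A$.
  After stopping them, we may assume that $\K^n\le1$.
  Fix $\epsilon\in(0,1-c)$, and put $f_n(x):=\E\K^n_1(\omega(x))$ and $B(s):=U(\emptyset,s,0)$.

  If $x\in B(s)$, at most a quarter of the first $p$ signs are minus, for every $p$.
  The corresponding product is at least $(27/16)^{p/4}$, so $\omega(x)\in A$ almost surely.
  By Fatou's lemma, $\liminf_nf_n(x)\ge1$.
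  We will reach a contradiction by finding $s^*$ and $x\in B(s^*)$ with $f_n(x)\le c+\epsilon$ for infinitely many $n$.

  Define the essential infimum in the sense of category,
  \[
    \mu_n(s):=\inf\bigl\{a\in\R:\{x\in B(s):f_n(x)<a\}\text{ is not meagre}\bigr\},
  \]
  so that $f_n\ge\mu_n(s)$ on $B(s)$ outside a meagre set.
  Call a code $y$ \emph{$s$-repairable} if it can be brought into $B(s)$ by prefixing finitely many letters with sign plus.
  The clocks of these letters do not affect membership of $B(s)$.
  By Lemma \ref{lem:free}(ii) they can be chosen so that $f_n$ increases arbitrarily little.
  Hence, by the third property of the topology,
  \begin{equation}\label{eq:floor}
    f_n(y)\ge\mu_n(s)\quad\text{for all $s$-repairable $y$ outside a meagre set.}
  \end{equation}

  Write $x^{(p)}:=x_{p+1}x_{p+2}\ldots$.
  If $x\in B(s)$, all its tails $x^{(p)}$ are $s$-repairable, and we can choose $x$ so that none of them is exceptional in (\ref{eq:floor}).
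  Since $\K^n$ is continuous at time $0$, we have $f_n(x^{(p)})\to c$ as $p\to\infty$.
  Therefore $\mu_n(s)\le c$, and
  \[
    \mu:=\sup_s\,\liminf_n\mu_n(s)\le c.
  \]
  For each $p\ge1$ choose $s^p$ with $\liminf_n\mu_n(s^p)>\mu-\epsilon4^{-p}$, and put
  \[
    s^*(q):=q+3+\max\{s^p(l):p\le q,\ l\le q+4\}.
  \]

  For $x\in B(s^*)$ and every $p$, the code $\bar x_px^{(p)}$ is $s^p$-repairable.
  To see this, prefix $p+3$ plus letters, using the $p+3$ slot numbers just below that of $x_p$.
  The letter in position $q\ge p$ of $x$ moves to position $q+4$, and the conditions on slots hold by the choice of $s^*$.
  The new value of $S_{q+4}$ is at least $(p+3)-3+S_q(x)-S_p(x)\ge0$.
  So (\ref{eq:floor}) and Lemma \ref{lem:free}(i) show that, for all $x\in B(s^*)$ outside a meagre set,
  \begin{equation}\label{eq:step}
    f_n(x^{(p-1)})\le2f_n(x^{(p)})-\mu_n(s^p)\qquad\text{for all $n$ and $p$.}
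  \end{equation}

  Fix $n_0$ and let $E_{n_0}:=\{x:f_n(x)\le\mu+\epsilon\text{ for some }n\ge n_0\}$.
  Every nonempty open subset of $B(s^*)$ contains a nonempty $U=U(\sigma,s,b)$ with $S_j(\sigma)\ge b$, where $j:=|\sigma|$.
  Choose $s'$ so large that $\sigma y\in U$ for all $y\in B(s')$.
  By the definition of $\mu$ and the choice of the $s^p$, there is $n\ge n_0$ such that
  \[
    \mu_n(s')<\mu+\epsilon2^{-j-1},\qquad\mu_n(s^p)>\mu-\epsilon4^{-p}\quad(p=1,\ldots,j).
  \]
  For a non-meagre set of $y\in B(s')$ we then have both $f_n(y)<\mu+\epsilon2^{-j-1}$ and (\ref{eq:step}) for $x=\sigma y$.
  Applying (\ref{eq:step}) with $p=j,\ldots,1$ gives
  \[
    f_n(\sigma y)-\mu\le2^j\bigl(f_n(y)-\mu\bigr)+\sum_{p=1}^j2^{p-1}\epsilon4^{-p}\le\epsilon.
  \]
  Thus $E_{n_0}$ is non-meagre in every nonempty open subset of $B(s^*)$.
  Having the Baire property, it is comeagre in $B(s^*)$.
  Some $x\in B(s^*)$ therefore lies in all the $E_{n_0}$, which is the required contradiction.
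\end{proof}

\begin{corollary}
  The event $A$ also has upper probability one when Sceptic's hedges are countable sums of capital processes, as in \cite{v12}.
\end{corollary}

\begin{proof}
  The partial sums, with the unused initial capital held in cash, form a single sequence of capital processes.
\end{proof}

\section{Discussion}

The two theorems locate the defect of the narrower definitions in their null sets.
By Theorem \ref{thm:two}, one sequence of simple strategies hedges any bounded Borel functional, at any price above the measure-theoretic one, outside a set that is null under all martingale measures.
No stochastic integral is needed for this.
By Theorem \ref{thm:one}, the exceptional set cannot always be removed.
A second limit removes it at arbitrarily small cost.

By Corollary \ref{cor:ville}, every Borel property that holds almost surely for all continuous local martingales holds typically in the sense of $\UE_2$.
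Theorem \ref{thm:one} shows that there is no such transfer principle for the outer measures of \cite{v12} and \cite{pp}, so results about them do need their own proofs.

We have treated only continuous paths on a bounded time interval.
Continuity is used to stop losses exactly, in Step 1 of Lemma \ref{lem:limit} and elsewhere.
We do not know how many limits are needed for paths with jumps, or when Sceptic may also hold options at given prices.

\end{document}
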